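\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\tY}{\widetilde Y}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Read}{Read}

\title{The Computational Price of an Unknown Symmetry\\ in Dynamical System Identification}
\author{Claude}
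\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry shortens the trajectory needed to identify a dynamical system. For a linear system on $d$ coordinates that commutes with a permutation group with few orbits, the length drops from order $d$ to a constant. We ask how much of this saving an efficient learner can obtain when the group is unknown and the trajectory is noisy, and we find a tradeoff between data and computation. First, we give one algorithm for all permutation groups, with no list of candidates, index bound or separation condition. It reaches any fixed accuracy from $d/g$ transitions in time $\exp(\widetilde O(g^3))$, for every saving factor $g$ up to the known-symmetry limit, within logarithmic factors. Second, we prove an unconditional converse for polynomial estimators: saving a factor $g$ requires degree $g^{\Omega(1)}$, even for a group with two orbits that is known up to relabeling. For this group $O(\log^2d)$ transitions suffice statistically, while estimators of polylogarithmic degree need $d/\mathrm{polylog}(d)$. Third, if learning parity with noise is hard, there are ambient groups for which an unknown subgroup gives a polynomial statistical saving, yet no polynomial-time algorithm improves on the trajectory length of least squares by more than a constant factor.
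\end{abstract}

\tableofcontents

\section{Introduction}

A model that respects the symmetries of its data has fewer parameters and can be fitted from fewer observations. In scientific problems the symmetry is often part of what has to be learned. A network may be built from interchangeable units, for instance, while the sensors that record it come in no meaningful order. The hope behind \emph{symmetry discovery} is that a learner can find such structure and use it as if it had been given.

\citet{TW} made this hope precise for dynamical systems. They characterized the trajectory length needed when the group is known, and asked whether an efficient algorithm can match it when the group is unknown. Their positive answer concerns noiseless trajectories and assumes that the candidate groups can be separated. Its running time is polynomial in the number of candidates, or in the index of the group in an ambient group. For a group of order about $d$ hidden in the symmetric group $S_d$, these quantities are $\exp(\Omega(d\log d))$. They left the noisy problem open.

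We study their question under noise, for linear systems with an arbitrary unknown permutation symmetry. The central quantity is the \emph{saving factor} $g=\lceil d/T\rceil$. It compares the trajectory length $T$ with the length, of order $d$, that suffices without symmetry. We show that the cost of discovery is governed by $g$, whatever the index of the group. A learner who wants a small saving pays a small price, and the price grows quickly with the saving.

Our contributions are the following.
\begin{itemize}
\item We give an algorithm that obtains a saving $g$ in time $\exp(\widetilde O(g^3))$ under any unknown permutation symmetry. It works down to the known-symmetry trajectory length, up to logarithmic factors (Theorem~\ref{thm:upper}).
\item We prove that polynomial estimators need degree $g^{\Omega(1)}$ to obtain a saving $g$ (Theorem~\ref{thm:lower}). The resulting gap, $\mathrm{polylog}(d)$ against $d/\mathrm{polylog}(d)$ transitions, is essentially the largest possible.
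\item Under a standard cryptographic assumption, we show that no polynomial-time algorithm adapts to all subgroups of a given ambient group (Theorem~\ref{thm:lpn}).
\end{itemize}

\section{Related Work}

Least squares identifies a stable linear system from a single noisy trajectory whose length is about its dimension \citep{SMTJR}. The gain from a known group was quantified by \citet{SC} for covariance estimation and by \citet{TW} for noiseless dynamics. Statistical adaptation to an unknown group has been studied in regression \citep{CA} and for Gaussian models \citep{GIKM}. The closest algorithmic results are those of \citet{TW} and, for noisy regression, \citet{STJJ}. Both take time polynomial in the index of the unknown subgroup. Our algorithm has no dependence on the index. It borrows the idea of guessing a permutation on a few seeds and completing it by an assignment problem from \citet{AFK}; see also seeded graph matching \citep{MX}. What is new is to find many approximate symmetries together, force them apart by a convex constraint, and average over them.

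On the side of lower bounds, \citet{KLLJW} show that learning neural networks stays hard when a symmetry is known. Statistical--computational gaps are also known for multi-index models \citep{LM}, which have an unknown rotational symmetry. In our problem learning is easy both with the group and without it, and only the discovery is hard.

We use the low-degree estimation framework and the cumulant inequality of \citet{SW}. Pairing a subexponential algorithm with a degree lower bound follows \citet{DKWB}. Cumulants of random permutations were studied by \citet{Feray} and applied to low-degree bounds by \citet{EGV}. The closest lower bound is that of \citet{EG} for Gaussian graph alignment, where the hidden matrix has independent entries. Our hidden matrix has only $O(d)$ distinct entries, each repeated order $d$ times. The main task is to show that these repetitions are invisible at low degree. We do so by counting solutions of equations in a suitable group, and we combine the count with the classical cluster expansion \citep[Chapter~5]{FV}.

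\section{Problem Statement}

Background facts are collected in Appendix~\ref{app:prelim}. The letters $c,C$ denote positive absolute constants that may change from line to line. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and $\|\cdot\|_\infty$ is the largest absolute entry. Projections and nearest points are taken in Frobenius norm.

\paragraph{Noisy trajectories.}
The learner observes $x_0,\dots,x_T\in\R^d$, where
\[
x_{t+1}=Ax_t+\xi_t,\qquad \|A\|_{\op}\le\tfrac12,
\]
and $x_0,\xi_0,\xi_1,\dots$ are independent $\mathcal N(0,I_d)$ vectors. The error of an estimator $\widehat A$ is
\[
\err(\widehat A,A)=\frac1d\,\E\|\widehat A-A\|_F^2 .
\]
This is the excess prediction error per coordinate at a fresh isotropic state. The zero estimator has error at most $1/4$, so the goal is to reach a small constant $\varepsilon$.

\paragraph{Equivariant dynamics.}
We identify permutations with their matrices. The system is equivariant under $G\le S_d$ if $A$ lies in the commutant
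\[
\cC(G)=\{X\in\R^{d\times d}:hX=Xh\text{ for all }h\in G\}.
\]
Let $b(G)$ be the number of orbits of $G$ on the coordinates. It equals the noiseless known-symmetry threshold $T_{\mathrm{lin}}(G)$ of \citet{TW}, and $\dim\cC(G)\le b(G)d$ (Lemma~\ref{lem:orbits}). Under noise, $O(b(G)/\varepsilon+\log(d/\varepsilon))$ transitions give error $\varepsilon$ when $G$ is known, and $O(d/\varepsilon)$ do so when $G$ is ignored (Remark~\ref{rem:baseline}).

\paragraph{Efficient estimators.}
Running time counts arithmetic operations. For unconditional lower bounds we use the following model.

\begin{definition}[Degree-$D$ estimator]
An estimator has degree $D$ if each of its entries is a polynomial of degree at most $D$ in the coordinates of $x_0,\dots,x_T$.
\end{definition}

Degree $D$ is a standard proxy for time $\exp(\widetilde\Theta(D))$, and logarithmic degree covers many spectral and message-passing methods \citep{SW}. This correspondence is a heuristic, and none of our proofs uses it. For a statement about all efficient algorithms we use a cryptographic assumption.

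\begin{definition}[LPN assumption]
There is $\beta\in(0,1)$ such that, for every polynomial $\ell=\ell(k)$, no randomized polynomial-time algorithm distinguishes $(H,Hs+e)$ from $(H,u)$ with non-negligible advantage. Here $H\in\F_2^{\ell\times k}$, $s\in\F_2^k$ and $u\in\F_2^\ell$ are uniform, and $e$ has independent $\mathrm{Bernoulli}(k^{-\beta})$ entries.
\end{definition}

This is learning parity with noise in the low-noise regime used by \citet{Alek}. We can now state the question.

\begin{tcolorbox}
\emph{Suppose $A$ commutes with an unknown permutation group with few orbits. How much computation does it take to identify $A$ from $d/g$ noisy transitions?}
\end{tcolorbox}

\section{Main Results}

We present the algorithm first and then the two lower bounds. All proofs are in Appendix~\ref{app:proofs}.

\subsection{An algorithm for every permutation symmetry}

Put $N=2d$, and let $M\in\R^{N\times N}$ be the stationary covariance of $z_t=(x_t,x_{t+1})$. It commutes with $G$ acting on both halves of $z_t$. An explicit Lipschitz map $\Read$ recovers $A$ from $M$ (Lemma~\ref{lem:read}), so it is enough to estimate $M$. Split the transitions into eight consecutive blocks of length $\lfloor T/8\rfloor$. For $a=1,\dots,4$, let $Y_a$ be the average of $z_tz_t^\top$ over block $2a$.

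Averaging $Y_3$ over $k$ well-spread elements of $G$ would divide its noise variance by about $k$. A saving $g$ therefore calls for only about $g$ symmetries. Each of them can be approximated, by a doubly stochastic matrix, from its values on about $g^2$ coordinates. The algorithm tries all possible values and selects among the results on held-out data.

Fix a large absolute constant $C_1$ and then a small one $c_1$, and set
\begin{gather*}
\eta=c_1\varepsilon,\qquad \Lambda=\log\frac N\eta,\qquad \nu=C_1\sqrt{\frac\Lambda T},\qquad \theta=\frac\nu\eta,\\
k=\Big\lceil\frac N{\eta T}\Big\rceil,\qquad s=\Big\lceil\frac{C_1N^2\theta^4\Lambda}{\eta^2}\Big\rceil .
\end{gather*}
The map $\clip$ truncates every entry of a matrix to $[-\theta,\theta]$.

\begin{algorithm}[h]
\caption{Averaging over approximate symmetries}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} trajectory $(x_0,\dots,x_T)$, accuracy $\varepsilon$
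\STATE Form $Y_1,\dots,Y_4$, set $\tY_a\gets\clip(Y_a)$ and $\cS\gets\varnothing$
\IF{$ks\le N$}
\FOR{each choice of seeds $(u_{lm},v_{lm})\in[N]^2$, $l\in[k]$, $m\in[s]$}
\STATE Set $W_l\gets\frac Ns\sum_{m=1}^s\tY_1e_{u_{lm}}e_{v_{lm}}^\top\tY_2$ for $l\in[k]$
\STATE Over doubly stochastic $P_1,\dots,P_k$, solve to additive accuracy $\eta N$
\[
\text{maximize }\ \frac1k\sum_l\langle P_l,W_l\rangle\quad\text{subject to}\quad\Big\|\frac1k\sum_lP_l\Big\|_F^2\le2\eta T
\]
\STATE Add the linear map $X\mapsto\frac1k\sum_lP_lXP_l^\top$ to $\cS$
\ENDFOR
\ELSE
\STATE For each tuple of $\lfloor2\log_2N\rfloor+1$ permutations of $[N]$, add the projection onto their common commutant to $\cS$
\ENDIF
\STATE For $S\in\cS$, let $M_S$ be the projection of $Y_3-\tY_3+S(\tY_3)$ onto $\{X:\|X\|_{\op}\le2\}$
\STATE Let $\widehat M$ be the $M_S$ nearest to $Y_4$
\STATE \textbf{return} $\widehat A=\Read(\widehat M)$
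\end{algorithmic}
\end{algorithm}

\begin{theorem}[Adaptive identification]
\label{thm:upper}
Let $d\ge2$ and $0<\varepsilon\le1/2$. Let $G\le S_d$ be any group, and let $A\in\cC(G)$ with $\|A\|_{\op}\le1/2$. If
\[
T\ge C\Big(\frac{b(G)}\varepsilon+\frac{\log^2(d/\varepsilon)}{\varepsilon^2}\Big),
\]
then Algorithm~\ref{alg}, which is given no information about $G$, has $\err(\widehat A,A)\le\varepsilon$. With $g=\lceil d/T\rceil$, its running time is at most
\[
T\exp\Big(C\min\{g^3\varepsilon^{-7},\,d\}\,\log^5(d/\varepsilon)\Big).
\]
\end{theorem}

For example, fix $\varepsilon$ and let $G$ be any transitive group. Then $d^{1-\alpha}$ transitions suffice in time $\exp(\widetilde O(d^{3\alpha}))$. Any polylogarithmic saving is available in quasipolynomial time, and $O(\log^2d)$ transitions suffice in time $\exp(\widetilde O(d))$.

\begin{remark}[Why no separation is needed]
The matrices $P_l$ need not be close to elements of $G$. They only have to preserve the signal approximately and average out the noise. The objective enforces the first property and the constraint enforces the second. Hence $A$ need not be generic, and it may be arbitrarily close to systems with other symmetries.
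\end{remark}

\subsection{A converse for polynomial estimators}

The running time above is exponential in a power of $g$. The next theorem shows the corresponding behavior for the degree, even when the system is known up to the order of its coordinates.

\begin{theorem}[Low-degree lower bound]
\label{thm:lower}
Let $p\ge C$ be a prime with $p\equiv3\pmod4$, and let $d=p(p-1)$. There is a group $G_0\le S_d$ with $b(G_0)=2$ and the following property. For all $T\ge1$ and $2\le D\le d^{c}$, there is $A_0\in\cC(G_0)$ with $\|A_0\|_{\op}\le1/2$ such that every degree-$D$ estimator, even one that depends on $A_0$, satisfies
\[
\max_{\Pi\in S_d}\ \err(\widehat A,\Pi A_0\Pi^\top)\ \ge\ c\min\Big\{1,\frac{d}{TD^{C}}\Big\}.
\]
\end{theorem}

Thus error below $c$ from $d/g$ transitions requires degree $g^{\Omega(1)}$. Estimators of polylogarithmic degree need $d/\mathrm{polylog}(d)$ transitions, although $O(\log^2d)$ suffice by Theorem~\ref{thm:upper}. For long trajectories, they improve on the symmetry-free error $d/T$ by at most a polylogarithmic factor.

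\begin{remark}[The hard symmetry]
When $T\gg\sqrt d$, inner products between individual rows can already be estimated, as Algorithm~\ref{alg} exploits. The proof must therefore use the fine structure of $A_0$, beyond its norms. We take for $G_0$ the group of affine maps of $\F_p$ whose slope is a square, acting on two copies of itself. In this group square roots are unique, and every nontrivial element has a centralizer of size $O(\sqrt{|G_0|})$. These two facts give square-root cancellation in every connected subgraph count of a random equivariant matrix.
\end{remark}

\subsection{Hardness for all polynomial-time algorithms}

We now give the learner an ambient group $\Gamma$ that contains $G$, as in \citet{TW}, and we measure the error in operator norm.

\begin{theorem}[Hardness under LPN]
\label{thm:lpn}
Fix $0<\delta<1/3$ and consider the following task. The input consists of generators of a group $\Gamma\le S_d$ and a trajectory of a system $A\in\cC(G)$, where $G\le\Gamma$ is unknown and
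\[
\max\{\log|\Gamma|,\ \dim\cC(G)\}\le d^{2/3+\delta}.
\]
The output must satisfy $\|\widehat A-A\|_{\op}\le1/40$ with probability at least $2/3$.
\begin{enumerate}
\item[(i)] Exhaustive search solves the task with $T=O(d^{2/3+\delta}\log d)$.
\item[(ii)] Least squares, which ignores the symmetry, solves it with $T=O(d)$.
\item[(iii)] Under the LPN assumption, no randomized polynomial-time algorithm solves it with $T=\lfloor d/2\rfloor$, given the trajectory to any polynomial number of bits.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are routine benchmarks. Part (iii) shows that, under noise, efficient adaptation cannot be extended from subgroups of bounded index to all subgroups.

\begin{tcolorbox}
An unknown permutation symmetry is almost free statistically, but each saving in data is paid for in computation. A saving $g$ is attainable in time $\exp(\widetilde O(g^3))$, and in the worst case it requires degree $g^{\Omega(1)}$.
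\end{tcolorbox}

\section{Conclusion and Future Work}

We gave an algorithm that trades computation for trajectory length under every permutation symmetry, and we showed that polynomial estimators face a tradeoff of the same form. This identifies a benefit of building a symmetry into a model: it removes a computational problem that can remain hard until the data suffice to learn without the symmetry.

Several questions remain open. The powers of $g$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match. Theorem~\ref{thm:lower} bounds degree and not time, while Theorem~\ref{thm:lpn} bounds time but uses a specially built ambient group and the operator norm. A reduction giving the full gap inside $S_d$ would unite them. Our counting argument fails for abelian groups, so the full gap for a hidden cyclic shift is also open. Finally, we have not extended the algorithm to nonlinear features or Lie groups.

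\appendix

\section{Preliminaries}
\label{app:prelim}

\subsection{Permutation groups}

Let $n_\pi$ be the multiplicity in $\mathbb C^d$ of an irreducible representation $\pi$ of dimension $d_\pi$. The threshold of \citet{TW} is $T_{\mathrm{lin}}(G)=\max_\pi\lceil n_\pi/d_\pi\rceil$.

\begin{lemma}
\label{lem:orbits}
For $G\le S_d$ we have $T_{\mathrm{lin}}(G)=b(G)$ and $\dim\cC(G)\le b(G)d$.
\end{lemma}

\begin{proof}
Each orbit spans a quotient of the regular representation, so $n_\pi\le b(G)d_\pi$. Equality holds for the trivial representation. Also $\dim\cC(G)=\sum n_\pi^2\le b(G)\sum n_\pi d_\pi=b(G)d$.
\end{proof}

The next lemma is an elementary relative of the theorem of \citet{AR}.

\begin{lemma}
\label{lem:few}
The commutant of any $G\le S_N$ is the common commutant of $\lfloor2\log_2N\rfloor+1$ elements of $G$.
\end{lemma}

\begin{proof}
Let $U_h$ denote conjugation by $h$ on $\R^{N\times N}$. Let $V$ be a subspace orthogonal to the commutant, with projector $P_V$. For a unit vector $X$, the number $\frac12\langle X,(I+U_h)X\rangle$ is nonnegative, and it equals $1$ if $U_hX=X$. Hence the vectors of $V$ fixed by $h$ form a space of dimension at most $\frac12\operatorname{tr}(P_V(I+U_h))$. The average of this bound over $h\in G$ is $\frac12\dim V$, so some $h$ at least halves the dimension. Iterate, starting from the orthogonal complement of the commutant.
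\end{proof}

\subsection{From a trajectory to a covariance matrix}

Let $\Sigma=\sum_{j\ge0}A^j(A^j)^\top$. Then $I\preceq\Sigma\preceq\frac43I$ and
\[
M=\begin{pmatrix}\Sigma&\Sigma A^\top\\A\Sigma&\Sigma\end{pmatrix},\qquad\|M\|_{\op}\le2 .
\]
For $X\in\R^{N\times N}$ with $d\times d$ blocks $X_{ij}$, let $\widehat\Sigma$ be the nearest point to $X_{11}$ among symmetric matrices $\succeq I$. Define $\Read(X)$ as the projection of $X_{21}\widehat\Sigma^{-1}$ onto the operator-norm ball of radius $1/2$.

\begin{lemma}
\label{lem:read}
$\|\Read(X)-A\|_F\le\min\{\frac32\|X-M\|_F,\sqrt d\}$.
\end{lemma}

\begin{proof}
We have $X_{21}\widehat\Sigma^{-1}-A=\big((X_{21}-A\Sigma)-A(\widehat\Sigma-\Sigma)\big)\widehat\Sigma^{-1}$, and projections onto convex sets are contractions. This gives the first bound. The second follows from $\|\Read(X)-A\|_{\op}\le1$.
\end{proof}

\begin{lemma}
\label{lem:conc}
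For $T\ge8$, the law of $(Y_1,\dots,Y_4)$ is within total variation $C\sqrt d\,2^{-T/8}$ of that of $(M+E_1,\dots,M+E_4)$, where the $E_a$ are independent symmetric matrices such that, for every fixed matrix $F$ and $t>0$,
\begin{gather}
\E\langle E_a,F\rangle^2\le C\|F\|_F^2/T,\label{eq:var}\\
\mathbb P\big(|\langle E_a,F\rangle|>t\big)\le2\exp\Big(-cT\min\Big\{\frac{t^2}{\|F\|_F^2},\frac t{\|F\|_{\op}}\Big\}\Big).\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
Let $T'=\lfloor T/8\rfloor$. After $T'$ steps from $x$, the state is Gaussian with mean $A^{T'}x$ and a covariance $\succeq I$ that does not depend on $x$. Starting points $x,x'$ thus give laws within total variation $2^{-T'}\|x-x'\|$. Take $x'\sim\mathcal N(0,\Sigma)$ and apply this to each odd block. At the stated cost, the even blocks become independent stationary trajectories.

In such a block $\|\operatorname{Cov}(x_t,x_{t'})\|_{\op}\le\frac43\,2^{-|t-t'|}$, so the stacked vector $(z_t)_t$ has covariance of norm at most $C$. Therefore $\langle Y_a,F\rangle$ is a quadratic form in a standard Gaussian vector, with mean $\langle M,F\rangle$. Its matrix has squared Frobenius norm at most $C\|F\|_F^2/T$ and operator norm at most $C\|F\|_{\op}/T$. Now \eqref{eq:var} is the variance formula for such forms, and \eqref{eq:tail} is the Hanson--Wright inequality \citep{RV}.
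\end{proof}

\begin{remark}
\label{rem:baseline}
If $G$ is known, project $Y_1$ onto the commutant of $G$ on $\R^N$, which has dimension $4\dim\cC(G)$, and apply $\Read$. By \eqref{eq:var} the error is at most $Cb(G)/T+C\sqrt d\,2^{-T/8}$. The trivial group has $b(G)=d$.
\end{remark}

\subsection{Cumulants}

Let $\cP(S)$ be the set of partitions of a finite set $S$. For a function $\mu$ on nonempty sets, define its \emph{connected part} by
\[
\mu^c(S)=\sum_{P\in\cP(S)}(-1)^{|P|-1}(|P|-1)!\prod_{R\in P}\mu(R).
\]
The absolute values of the coefficients sum to at most $|S|^{|S|}$. Equivalently, $\mu^c(S)$ is the coefficient of $\prod_{f\in S}t_f$ in $\log(1+\sum_R\mu(R)\prod_{f\in R}t_f)$. It is also the unique function such that
\begin{equation}
\label{eq:mc}
\mu(S)=\sum_{P\in\cP(S)}\prod_{R\in P}\mu^c(R)\qquad\text{for all }S .
\end{equation}
If $\mu(S)=\E\prod_{f\in S}X_f$, then $\mu^c(S)$ is the joint cumulant $\kappa(X_f:f\in S)$. Cumulants are multilinear, and for $|S|\ge2$ they are unchanged when constants are added to the variables.

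Given a graph, let $\chi(S)$ be the indicator that the vertex set $S$ spans no edge. The generating function of $\chi$ factors over connected components. Hence
\begin{equation}
\label{eq:hard}
\chi^c(S)=0\ \text{ unless $S$ induces a connected graph},\qquad|\chi^c(S)|\le|S|^{|S|}.
\end{equation}

For $\sigma_0>0$, define the Hermite polynomials by $e^{tx-\sigma_0t^2/2}=\sum_mH_m(x)t^m/m!$. Let $X_1,X_2,\dots$ be jointly Gaussian and centered, each with variance $\sigma_0$. Take $m_l$ copies of each index $l$. \emph{Wick's formula} \citep[Chapter~3]{Janson} states that $\E\prod_lH_{m_l}(X_l)$ is the sum, over the perfect matchings that never pair two copies of the same index, of the product of the covariances of the pairs.

\begin{theorem}[{\citealp[Theorem~2.2 and Fact~1.1]{SW}}]
\label{thm:sw}
Let $V$ be a bounded random vector, $x$ a bounded function of $V$, and $Z$ an independent standard Gaussian vector. Every polynomial $f$ of degree at most $D$ satisfies
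\[
\E\big(f(V+Z)-x\big)^2\ge\E x^2-\sum_{r=0}^D\frac1{r!}\sum_{l_1,\dots,l_r}\kappa(x,V_{l_1},\dots,V_{l_r})^2 .
\]
\end{theorem}

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $b=b(G)$, and let $G$ act on $[N]$, where it has $2b$ orbits. Below, the constants $C$ do not depend on $c_1$, except in the running time. The constant in the hypothesis on $T$ is chosen last. It ensures that $\nu\le\eta$, that $2b\le\eta T$, and that $\eta^2T/\Lambda^2$ is as large a constant as we need. At a cost of $\eta$ in probability, Lemma~\ref{lem:conc} lets us assume $Y_a=M+E_a$.

Applying \eqref{eq:tail} to a matrix of rank one, with $C_1$ large, gives
\begin{equation}
\label{eq:rank1}
\mathbb P\big(|y^\top E_az|>\nu\|y\|\|z\|\big)\le2e^{-10\Lambda}\qquad\text{for fixed }y,z .
\end{equation}
We apply \eqref{eq:rank1} at most $CkN^2\le Ce^{3\Lambda}$ times. All these bounds hold together outside an event of probability $C\eta$, and we work outside that event.

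\paragraph{Clipping.}
Let $L=\clip(M)$. This matrix is symmetric and commutes with $G$, and its rows have norm at most $2$. Write
\[
\tY_a=L+E_a+R_a .
\]
By \eqref{eq:rank1}, $\|E_a\|_\infty\le\nu\le\theta/2$. So the symmetric matrix $R_a$ vanishes wherever $|M_{ij}|\le\theta/2$, and $\|R_a\|_\infty\le2\nu$. A row of $M$ has at most $16/\theta^2$ entries larger than $\theta/2$ in absolute value. Hence
\begin{equation}
\label{eq:R}
\max_i\sum_j|(R_a)_{ij}|\le\frac{32\eta}\theta,\qquad\|R_a\|_F^2\le64\eta^2N .
\end{equation}

We claim that $\cS$, which depends only on $Y_1$ and $Y_2$, contains a map $S$ with
\begin{equation}
\label{eq:good}
\|S(L)-L\|_F^2\le C\eta N,\qquad\|S\|_{\mathrm{HS}}^2\le2\eta TN .
\end{equation}
Here $\|S\|_{\mathrm{HS}}$ is the Hilbert--Schmidt norm of $S$ as an operator on $\R^{N\times N}$. If $ks>N$, then by Lemma~\ref{lem:few} the set $\cS$ contains the projection onto the commutant of $G$. It fixes $L$ and has rank at most $2bN$, which proves the claim. Assume now that $ks\le N$.

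\paragraph{Good seeds exist.}
For independent uniform $h,h'\in G$, Burnside's lemma gives $\E\langle h,h'\rangle=2b$. We can therefore fix $h_1,\dots,h_k\in G$, independently of the data, with
\begin{equation}
\label{eq:spread}
\Big\|\frac1k\sum_lh_l\Big\|_F^2\le\frac Nk+2b\le2\eta T .
\end{equation}
For $h=h_l$, expand
\[
\tY_1h\tY_2-LhL=R_1h\tY_2+(L+E_1)hR_2+E_1hL+LhE_2+E_1hE_2 .
\]
The entries of $\tY_2$ and $L+E_1$ are at most $2\theta$ in absolute value. By \eqref{eq:R}, the first two terms thus have entries bounded by $64\eta$. By \eqref{eq:rank1}, the next two have entries bounded by $2\nu\le2\eta$. For the last term, condition on $E_2$ and use \eqref{eq:rank1} again. Its entries are bounded by $\nu\cdot\nu\sqrt N\le\theta^2\sqrt N$, and this is at most $\eta$ because $s\le N$.

Next, $\tY_1h\tY_2$ is the expectation of $N\tY_1e_{h(v)}e_v^\top\tY_2$ over a uniform $v\in[N]$, and this random matrix has entries bounded by $N\theta^2$. By Hoeffding's inequality and the choice of $s$, some average of $s$ samples is within $\eta$ of the expectation in all $N^2$ entries. The algorithm tries all seeds, so in one of its iterations
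\begin{equation}
\label{eq:W}
\|W_l-Lh_lL\|_\infty\le C\eta\qquad\text{for all }l\in[k].
\end{equation}

\paragraph{The convex program.}
Let $P_1,\dots,P_k$ be the solution in that iteration, and let $S$ be the resulting map. Doubly stochastic matrices have operator norm $1$, so
\[
\|(P_l-h_l)L\|_F^2\le2\|L\|_F^2-2\langle P_lL,h_lL\rangle=2\langle h_l-P_l,Lh_lL\rangle .
\]
By \eqref{eq:spread}, $(h_l)$ is feasible, and hence $\frac1k\sum_l\langle h_l-P_l,W_l\rangle\le\eta N$. The absolute entries of $h_l-P_l$ sum to at most $2N$. With \eqref{eq:W} we obtain $\frac1k\sum_l\|(P_l-h_l)L\|_F^2\le C\eta N$. The identity
\[
P_lLP_l^\top-L=(P_l-h_l)LP_l^\top+h_lL(P_l-h_l)^\top
\]
and convexity now give the first part of \eqref{eq:good}. For the second part, $0\le\langle P_l,P_{l'}\rangle\le N$ gives
\[
\|S\|_{\mathrm{HS}}^2=\frac1{k^2}\sum_{l,l'}\langle P_l,P_{l'}\rangle^2\le N\Big\|\frac1k\sum_lP_l\Big\|_F^2\le2\eta TN .
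\]

\paragraph{Averaging and selection.}
For $S$ as in \eqref{eq:good},
\[
Y_3-\tY_3+S(\tY_3)-M=\big(S(L)-L\big)+S(E_3)+\big(S(R_3)-R_3\big).
\]
The map $S$ is a contraction, so \eqref{eq:R} and \eqref{eq:good} yield $\|M_S-M\|_F^2\le C\eta N+3\|S(E_3)\|_F^2$. Since $S$ is independent of $E_3$, summing \eqref{eq:var} over the entries of $S(E_3)$ gives
\[
\E\big[\|S(E_3)\|_F^2\,\big|\,S\big]\le C\|S\|_{\mathrm{HS}}^2/T\le C\eta N .
\]

In both branches of the algorithm, $\log|\cS|\le C\min\{ks,N\}\Lambda^2$. Each candidate $X$ is independent of $E_4$ and has $\|X-M\|_{\op}\le4$. By \eqref{eq:tail}, all candidates satisfy $|\langle E_4,X-M\rangle|\le\eta N$, except with probability $2|\cS|e^{-c\eta^2NT}\le\eta$. Because
\[
\|X-Y_4\|_F^2=\|X-M\|_F^2-2\langle E_4,X-M\rangle+\|E_4\|_F^2,
\]
we then have $\|\widehat M-M\|_F^2\le\|M_S-M\|_F^2+4\eta N$. Apply Lemma~\ref{lem:read}, using the bound $\sqrt d$ on the exceptional events. This gives $\err(\widehat A,A)\le C\eta$, which is at most $\varepsilon$ when $c_1$ is small.

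\paragraph{Running time.}
Each convex program has the relative interior point $P_l=\frac1N\mathbf 1\mathbf 1^\top$, and the ellipsoid method solves it in time polynomial in $N/\eta$. A projection onto a commutant is an average over orbits of index pairs. The total time is therefore $(T+e^{C\min\{ks,N\}\Lambda^2})\,\mathrm{poly}(N/\eta)$. Finally, $k\le Cg/\eta$ and $s\le Cg^2\Lambda^3/\eta^6$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a random equivariant matrix, prove cancellation in its subgraph counts, turn this into a bound on cumulants, and apply Theorem~\ref{thm:sw}.

\paragraph{The group.}
Let $q=(p-1)/2$. Let $K$ be the group of maps $z\mapsto\alpha z+\beta$ of $\F_p$ with $\alpha$ a nonzero square, and let $K_0$ be its subgroup of translations. The order $n=pq=d/2$ of $K$ is odd, so squaring is a bijection of $K$. A nontrivial translation commutes only with translations. Any other nontrivial element has a unique fixed point, which its centralizer must fix. Thus every nontrivial element has a centralizer of size at most $p$.

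Let $G_0$ be $K$ acting by left multiplication on two copies of itself. By the choice of the constants in the theorem, we may assume $8(D+1)^3\le n$.

\paragraph{The matrix.}
Let $(a(u))_{u\in K}$ be a standard Gaussian vector from which the mean over each coset of $K_0$ has been subtracted. Its covariance is
\[
\sigma(u,v)=\mathbf 1[u=v]-\tfrac1p\mathbf 1[uK_0=vK_0],
\]
and each coordinate has variance $\sigma_0=1-1/p$. Put $B_0(u,v)=a(u^{-1}v)$.

\begin{lemma}
\label{lem:norm}
There is an absolute constant $C_*\ge1$ such that, with probability tending to $1$ as $p\to\infty$, we have $\|B_0\|_{\op}\le C_*\sqrt n$ and $\frac1n\sum_ua(u)^2\ge\frac12$.
\end{lemma}

\begin{proof}
The sum is $\chi^2$ with $n-q$ degrees of freedom, which gives the second claim. The norm of $B_0$ is the maximum of $\|\sum_ua(u)\varrho(u)\|_{\op}$ over the irreducible unitary representations $\varrho$ of $K$. These are $q$ characters that are trivial on $K_0$, for which the sum vanishes, and two representations of dimension $q$. For the latter and for unit vectors $y,z$, Schur orthogonality gives $\sum_u|\langle y,\varrho(u)z\rangle|^2=n/q$. The covariance of $a$ is at most the identity. So the real and imaginary parts of $\sum_ua(u)\langle y,\varrho(u)z\rangle$ are centered Gaussians of variance at most $n/q$. A union bound over $\frac14$-nets of size $e^{Cq}$ finishes the proof.
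\end{proof}

\paragraph{Counting in the group.}
The multigraphs below are bipartite, with row vertices and column vertices. A labeling $\phi$ of a set of vertices by elements of $K$ is \emph{proper} if it is injective on the row vertices and injective on the column vertices. An edge $f=(i,j)$ receives the label $\ell_f=\phi(i)^{-1}\phi(j)$.

\begin{lemma}[Square-root cancellation]
\label{lem:count}
Let $F$ be a multigraph with $v$ vertices and $k$ connected components, isolated vertices included. Suppose its edges are grouped into $m$ pairs, and no pair consists of two parallel edges. Then
\[
\sum_\phi\prod_{\text{pairs }\{f,f'\}}|\sigma(\ell_f,\ell_{f'})|\le3^mn^{(v+k)/2},
\]
where $\phi$ ranges over the labelings that are proper on each component.
\end{lemma}

\begin{proof}
Let $w(\phi)$ be the product, set to zero if $\phi$ is not proper on some component. We must show that $\E w(\phi)\le3^mn^{-(v-k)/2}$ for uniform $\phi\in K^v$. This holds when there are no edges.

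Add a pair $\{f,f'\}$ to the current graph, and suppose that the number of components drops by $\Delta\le2$. The new weight is at most $w(\phi)|\sigma(\ell_f,\ell_{f'})|$. Multiply the labels in each current component on the left by an independent uniform element of $K$. This preserves both $w(\phi)$ and the law of $\phi$. It therefore suffices to show, for each $\phi$ with $w(\phi)\neq0$, that the average of $|\sigma(\ell_f,\ell_{f'})|$ over the multipliers is at most $3n^{-\Delta/2}$.

\emph{Case 1: each of $f,f'$ lies inside a component.} Then $\Delta=0$, and $|\sigma|\le1$.

\emph{Case 2: some component contains exactly one of the four edge ends.} Its multiplier makes one label uniform and leaves the other unchanged. Since $\sum_{u'}|\sigma(u,u')|\le2$, the average is at most $2/n$.

\emph{Case 3: neither case holds.} Then $f$ and $f'$ join the same two components, and $\Delta=1$. Let $x=x_1^{-1}x_2$, where $x_1$ and $x_2$ are the multipliers at the row end and the column end of $f$. Then $x$ is uniform. Let $\alpha,\beta$ be the original labels of the row and column ends of $f$, let $\alpha',\beta'$ be those of $f'$, and put $\gamma=\alpha'\alpha^{-1}$. We have $\ell_f=\alpha^{-1}x\beta$.

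Suppose first that the two row ends lie in the same component. Then $\ell_{f'}=\alpha'^{-1}x\beta'$, and $\ell_f=\ell_{f'}$ means
\[
x^{-1}\gamma x=\beta'\beta^{-1}.
\]
If $\gamma=1$, a solution would force $\beta=\beta'$. By properness $f$ and $f'$ would be parallel, so there is no solution. If $\gamma\ne1$, the solutions lie in one coset of the centralizer of $\gamma$, so there are at most $p$.

Suppose instead that the row ends lie in different components. Then $\ell_{f'}=\alpha'^{-1}x^{-1}\beta'$, and $\ell_f=\ell_{f'}$ means $(x\gamma)^2=\beta'\beta^{-1}\gamma$. This has exactly one solution.

Since $|\sigma(u,u')|\le\mathbf 1[u=u']+1/p$, the average in Case 3 is at most $p/n+1/p\le3/\sqrt n$.
\end{proof}

\paragraph{Cumulants of the shuffled matrix.}
Let $\pi,\tau:[n]\to K$ be uniform bijections, independent of each other and of $a$, and put $B_{ij}=B_0(\pi(i),\tau(j))$. Let $E$ be a list of at most $D+1$ positions $(i,j)$, viewed as the edges of a multigraph. For $S\subseteq E$, let $v_1(S)$ and $v_2(S)$ count the row and column vertices that $S$ touches, and put $v(S)=v_1(S)+v_2(S)$. Let $m_{ij}(S)$ be the multiplicity of $(i,j)$ in $S$. Define the following function of $a$:
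\[
\mu(S)=\E_{\pi,\tau}\prod_{i,j}H_{m_{ij}(S)}(B_{ij}).
\]
Given variables $(t_f)_{f\in E}$, let $t_{ij}$ be the sum of those at position $(i,j)$. Then $\mu(S)$ is the coefficient of $\prod_{f\in S}t_f$ in
\[
\exp\Big(-\frac{\sigma_0}2\sum_{i,j}t_{ij}^2\Big)\,\E_{\pi,\tau}\exp\Big(\sum_ft_fB_f\Big).
\]
Taking logarithms shows that the cumulants over $(\pi,\tau)$, for fixed $a$, satisfy
\begin{equation}
\label{eq:kappa}
\kappa(B_f:f\in E)=\mu^c(E)+\sigma_0\,\mathbf 1[E\text{ consists of two parallel edges}].
\end{equation}

\begin{proposition}
\label{prop:cum}
$\big(\E_a\,\mu^c(E)^2\big)^{1/2}\le D^{C|E|}\,n^{-(v(E)-1)/2}$.
\end{proposition}

The multigraph $E$ is not assumed to be connected. The proof has four steps.

\begin{proof}
\emph{Step 1: expanding the injectivity constraint.}
For a labeling $\phi$ of the vertices of $S$, let
\[
w_S(\phi)=\prod_{i,j}H_{m_{ij}(S)}\big(a(\phi(i)^{-1}\phi(j))\big),\qquad Z(S)=\sum_{\phi\text{ proper}}w_S(\phi).
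\]
Then $\mu(S)=Z(S)/\big((n)_{v_1(S)}(n)_{v_2(S)}\big)$, where $(n)_v=n!/(n-v)!$.

Let $S_1,\dots,S_k$ be the connected components of $S$. Given proper labelings $\phi_1,\dots,\phi_k$ of them, form a graph on $[k]$ that joins $l$ and $l'$ when $\phi_l$ and $\phi_{l'}$ use a common label on the same side. The combined labeling is proper exactly when $\chi([k])=1$ for this graph. Define
\[
U(S)=\sum_{\phi_1,\dots,\phi_k}\chi^c([k])\prod_lw_{S_l}(\phi_l).
\]
Let $\cD(S)$ be the set of partitions of $S$ into pairwise vertex-disjoint blocks, that is, into unions of components. Applying \eqref{eq:mc} to $\chi$ gives
\begin{equation}
\label{eq:ZU}
Z(S)=\sum_{Q\in\cD(S)}\prod_{R\in Q}U(R).
\end{equation}

\emph{Step 2: bounding $U$.}
Put $s=2(D+1)$. We claim that
\begin{equation}
\label{eq:U}
\big(\E_aU(S)^s\big)^{1/s}\le D^{C|S|}n^{(v(S)+1)/2}.
\end{equation}
Write $v=v(S)\le2|S|$. Split the sum defining $U(S)$ according to which vertices on the same side receive equal labels. There are at most $v^v$ such patterns, and $\chi^c([k])$ depends only on the pattern. For a given pattern, merge the vertices with equal labels. This yields a multigraph $\bar S$ with $\bar v$ vertices, and by \eqref{eq:hard} we need only consider connected $\bar S$. Let $\bar Z$ be the sum of $\prod_lw_{S_l}$ over the proper labelings of $\bar S$. It suffices to prove \eqref{eq:U} for $\bar Z$.

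Write $\bar Z^s$ as a sum over labelings of $s$ disjoint copies of $\bar S$, each labeled properly, and apply Wick's formula. This gives a sum over at most $(s|S|)^{s|S|/2}$ pairings of the edges. Fix one of them. Delete every pair of parallel edges, bounding its covariance by $1$, and call the remaining spanning multigraph $F$. Wick's formula never pairs parallel edges of the same $S_l$. Hence both ends of a deleted edge are merged vertices.

Consider one copy of $\bar S$, and let $k'$ be the number of components of $F$ inside it. If $k=1$, nothing is merged or deleted, and $\bar v+k'=v+1$. If $k\ge2$, each of the $k'$ components contains a merged vertex. Indeed, a component without one meets no deleted edge, so it would be the whole connected graph $\bar S$, which does contain a merged vertex. There are at most $v-\bar v$ merged vertices, so $\bar v+k'\le v$.

Lemma~\ref{lem:count} now bounds the contribution of the pairing by $3^{s|S|/2}n^{s(v+1)/2}$. Therefore $\E_a\bar Z^s\le(3s|S|)^{s|S|/2}n^{s(v+1)/2}$, which proves \eqref{eq:U}.

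\emph{Step 3: expanding the normalization.}
Let $\gamma_1,\gamma_2$ be independent Gamma variables with shape $n+1$ and scale $1$, and put $\zeta_i=n/\gamma_i$. For integers $0\le m\le n/2$,
\[
\E\zeta_i^m=n^m/(n)_m\le e^{m^2/n}.
\]
With $\zeta^S=\zeta_1^{v_1(S)}\zeta_2^{v_2(S)}$, this gives $\mu(S)=n^{-v(S)}Z(S)\,\E\zeta^S$. For $Q\in\cD(S)$ we have $\zeta^S=\prod_{R\in Q}\zeta^R$. Insert \eqref{eq:ZU}, expand $\E\prod_{R\in Q}\zeta^R$ into cumulants by \eqref{eq:mc}, and unite the blocks that appear in the same cumulant. The result is
\begin{equation}
\label{eq:psi}
\begin{gathered}
\mu(S)=\sum_{P\in\cD(S)}\prod_{S'\in P}\psi(S'),\\
\psi(S')=\sum_{Q\in\cD(S')}\kappa(\zeta^R:R\in Q)\prod_{R\in Q}n^{-v(R)}U(R).
\end{gathered}
\end{equation}

Let $j=|Q|\le D+1$. We claim that
\begin{equation}
\label{eq:zeta}
|\kappa(\zeta^R:R\in Q)|\le D^{Cj}n^{-(j-1)/2}.
\end{equation}
Since $8(D+1)^3\le n$, every monomial in $\zeta_1,\zeta_2$ of degree at most $2(D+1)$ has $L^{2j}$ norm at most $e$. This proves the case $j=1$. Next, $\zeta_i-1=\zeta_i(n-\gamma_i)/n$, and Bernstein's inequality gives $\|\gamma_i-n\|_{L^{2j}}\le Cj\sqrt n$. Telescoping and the Cauchy--Schwarz inequality yield $\|\zeta^R-1\|_{L^j}\le CD^2/\sqrt n$. For $j\ge2$ we may replace each $\zeta^R$ by $\zeta^R-1$ in the cumulant. H\"older's inequality then bounds it by $j^j(CD^2/\sqrt n)^j$, which proves \eqref{eq:zeta}.

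\emph{Step 4: taking the connected part.}
Now let $\chi$ refer to the graph that joins two sets of edges when they share a vertex. Then \eqref{eq:psi} reads $\mu(S)=\sum_{P\in\cP(S)}\chi(P)\prod_{S'\in P}\psi(S')$. Expand $\chi(P)$ by \eqref{eq:mc}. The uniqueness in \eqref{eq:mc} gives
\[
\mu^c(E)=\sum_{P\in\cP(E)}\chi^c(P)\prod_{S'\in P}\psi(S').
\]
By \eqref{eq:hard}, the blocks of a contributing $P$ are connected through shared vertices. Hence
\[
\sum_{S'\in P}\big(v(S')-1\big)\ge v(E)-1 .
\]
Substitute the definition of $\psi$. There are at most $|E|^{2|E|}$ terms. Each is a constant times a product of at most $D+1$ factors $U(R)$, so H\"older's inequality and \eqref{eq:U} bound its $L^2$ norm. By \eqref{eq:zeta}, a block $S'$ with inner partition $Q$ contributes at most
\[
D^{C|S'|}\,n^{-(|Q|-1)/2}\prod_{R\in Q}n^{-(v(R)-1)/2}=D^{C|S'|}\,n^{-(v(S')-1)/2}.
\]
Multiplying over $S'\in P$ proves the proposition.
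\end{proof}

\paragraph{The dynamical system.}
For $0<\theta\le1$, put
\[
A_0=\frac\theta{\sqrt n}\begin{pmatrix}0&0\\B_0&0\end{pmatrix}\in\cC(G_0).
\]
Relabeling the two halves of the state gives the matrix $A$ with $B$ in place of $B_0$. We bound the average error over $(\pi,\tau)$ from below.

Write $x_t=(y_t,y_t')$. The vectors $y_0,\dots,y_T,y_0'$ are independent standard Gaussians, independent of $B$. Condition on them and on $a$, and let $X=[y_0,\dots,y_{T-1}]$. The remaining observations are $V+Z$, where $V=\theta n^{-1/2}BX$ and $Z$ is standard Gaussian. Given $a$, the matrix $B$ takes finitely many values, so for almost every $X$ it is a function of $V$.

By Theorem~\ref{thm:sw}, a degree-$D$ estimator of $B_{11}$ has conditional mean squared error at least $\frac1n\sum_ua(u)^2-\Xi(a,X)$, where
\[
\Xi=\sum_{r=0}^D\Big(\frac{\theta^2}n\Big)^r\sum_{\mathbf i\in[n]^r,\ \mathbf t\in[T]^r}\Big(\sum_{\mathbf j\in[n]^r}\kappa(B_{11},B_{i_1j_1},\dots,B_{i_rj_r})\prod_{l=1}^rX_{j_lt_l}\Big)^2 .
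\]
After averaging over $X$, the same bound holds for every entry of $B$, by exchangeability.

Put $\lambda^2=\theta^2T/n$, and assume $\lambda\le1$. The second term of \eqref{eq:kappa} occurs only for $r=1$ and $i_1=j_1=1$, and on its own it contributes at most $\lambda^2$ in expectation. Hence
\[
\E\,\Xi\le2\lambda^2+2\sum_{r=0}^D\Xi_r,
\]
where $\Xi_r$ is the expectation of the $r$th term of $\Xi$ with $\mu^c$ in place of $\kappa$.

Expand the square as a sum over $\mathbf j$ and $\mathbf j'$. Let $I,J,J'$ be the numbers of distinct values other than $1$ in $\mathbf i,\mathbf j,\mathbf j'$. The two multigraphs have $2+I+J$ and $2+I+J'$ vertices. Proposition~\ref{prop:cum} and the Cauchy--Schwarz inequality give
\[
\Xi_r\le D^{C(r+1)}\Big(\frac{\theta^2}n\Big)^r\sum_{\mathbf i,\mathbf j,\mathbf j',\mathbf t}n^{-1-I-(J+J')/2}\ \E\prod_{l=1}^rX_{j_lt_l}X_{j_l't_l}.
\]
Grouping by the pattern of equalities shows that $\sum_{\mathbf i}n^{-I}\le(r+1)^r$.

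The last expectation counts the perfect matchings of its $2r$ factors in which matched factors have the same indices. There are at most $(2r)^r$ matchings. Fix one with $k\le r/2$ pairs inside $\mathbf j$, and hence $k$ pairs inside $\mathbf j'$. It allows at most $T^{r-k}$ choices of $\mathbf t$. A value that occurs in only one of $\mathbf j,\mathbf j'$ must occupy one of these $2k$ internal pairs. So the number $J''$ of distinct values other than $1$ in $(\mathbf j,\mathbf j')$ is at most $(J+J')/2+k$. The sum of $n^{-(J+J')/2}$ over the allowed $\mathbf j,\mathbf j'$ is thus at most $n^k\sum n^{-J''}\le n^k(2r+1)^{2r}$. Finally,
\[
(\theta^2/n)^r\,T^{r-k}n^k=\theta^{2k}\lambda^{2(r-k)}\le\lambda^r .
\]
We conclude that $\Xi_r\le D^{C_0(r+1)}\lambda^r/n$ for an absolute constant $C_0$.

\paragraph{Conclusion.}
Choose
\[
\theta=\min\Big\{\frac1{2C_*},\ \frac1{10D^{C_0}}\sqrt{\frac nT}\Big\}.
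\]
Then $\lambda\le D^{-C_0}/10$. Hence $\E\,\Xi\le\frac1{50}+3D^{C_0}/n\le\frac1{20}$ when $D\le d^c$ and $p$ is large. By Markov's inequality, $\E_X\Xi(a,X)\le\frac14$ with probability at least $\frac45$ over $a$. Fix an $a$ for which this bound and the conclusions of Lemma~\ref{lem:norm} hold. Then $\|A_0\|_{\op}\le\frac12$, and every degree-$D$ estimator has mean squared error at least $\frac14$ on each entry of $B$. Therefore
\[
\E_{\pi,\tau}\err(\widehat A,A)\ge\frac1{2n}\cdot\frac{\theta^2}n\cdot\frac{n^2}4=\frac{\theta^2}8\ge c\min\Big\{1,\frac d{TD^{2C_0}}\Big\}.
\]
The maximum over relabelings is at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:lpn}}

\paragraph{Parts (i) and (ii).}
Let $r=d^{2/3+\delta}$. Consider the commutants on $\R^N$ of subgroups of $\Gamma$, and keep those of dimension at most $4r$. One of them contains $M$, and by Lemma~\ref{lem:few} there are at most $e^{Cr\log d}$ of them. Let $\widehat M$ be the point of their union nearest to $Y_1$. Then $\|\widehat M-M\|_F\le2\sup_F\langle E_1,F\rangle$, where $F$ ranges over the unit vectors in sums of two such spaces. By \eqref{eq:tail} and $\frac12$-nets, this is at most $C\sqrt{r\log d/T}$ with high probability once $T\ge Cr\log d$. Lemma~\ref{lem:read} gives (i).

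In the same way, a net of rank-one matrices gives $\|E_1\|_{\op}\le C\sqrt{d/T}$ with high probability for $T\ge Cd$. The least squares estimate $(Y_1)_{21}(Y_1)_{11}^{-1}$ then has operator-norm error at most $C\sqrt{d/T}$, which gives (ii).

\paragraph{The instance for part (iii).}
Let $\ell=k^{\lceil1/\delta\rceil}$, $n=\ell^2$, $m=\ell n$ and $d=2m+1$, and put $\eta=k^{-\beta}$. By a hybrid argument, the LPN assumption extends to $n$ independent secrets with the same $H$. Thus, given $H$ and $\Theta\in\F_2^{\ell\times n}$, it is hard to decide whether $\Theta$ is uniform or equals $H\mathbf s$ plus noise of rate $\eta$, for a uniform $\mathbf s\in\F_2^{k\times n}$.

Index the coordinates by $\{*\}\cup([\ell]\times[n]\times\F_2)$. For $\mathbf s\in\F_2^{k\times n}$, let $h_{\mathbf s}$ fix $*$ and send $(i,j,u)$ to $(i,j,u+(H\mathbf s)_{ij})$. Let $\Gamma$ be generated by these maps and by the group $S_n$ that permutes $j$. Generators of $\Gamma$ can be computed from $H$, and $|\Gamma|\le2^{kn}n!$.

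For the true secret $\mathbf s$, put $G=h_{\mathbf s}S_nh_{\mathbf s}$ and $\omega_{ij}=(-1)^{(H\mathbf s)_{ij}}$. Let $A$ vanish outside row $*$, with
\[
A_{*,*}=0,\qquad A_{*,(i,j,u)}=\frac{(-1)^u\omega_{ij}}{4\sqrt{2m}} .
\]
Then $A\in\cC(G)$ and $\|A\|_{\op}=\frac14$. Counting orbits on pairs gives $\dim\cC(G)=8\ell^2+4\ell+1$. The promise of the task therefore holds for large $k$.

\paragraph{Simulating the trajectory.}
We first turn binary noise into Gaussian noise, in the manner of the rejection kernels of \citet{BBH}. Let $y=(-1)^\Theta\in\{\pm1\}^m$. Independently for each coordinate $l$, draw $\rho_l$ as the absolute value of an $\mathcal N(1,1)$ variable. Set $Y_l=\pm\rho_ly_l$, with a random sign of mean
\[
\varphi(\rho_l)=\min\Big\{1,\frac{\tanh\rho_l}{1-2\eta}\Big\}.
\]
In the LPN case, if $\tanh\rho_l\le1-2\eta$, then the sign of $Y_l$ has mean $\omega_l\tanh\rho_l$. This is the law of the sign of an $\mathcal N(\omega_l,1)$ variable given its absolute value. The condition fails only if $\rho_l\ge c\beta\log k$, which has probability $e^{-\Omega(\log^2k)}$. So, given $\omega$, the vector $Y$ is within total variation $o(1)$ of $\mathcal N(\omega,I_m)$.

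Draw $x_0$, and all coordinates of $x_1,\dots,x_m$ other than $*$, as independent standard Gaussians. Define $V\in\R^{m\times m}$ by
\[
V_{t,(i,j)}=\frac{x_t(i,j,0)-x_t(i,j,1)}{4\sqrt{2m}},\qquad0\le t<m .
\]
Its entries are independent $\mathcal N(0,\frac1{16m})$ variables, so $\|V\|_{\op}\le\frac34$ with probability $1-o(1)$. On this event set
\[
(x_1(*),\dots,x_m(*))=VY+(I-VV^\top)^{1/2}Z,
\]
with $Z$ a fresh standard Gaussian vector. If $Y\sim\mathcal N(\omega,I_m)$, the right side has conditional law $\mathcal N(V\omega,I_m)$. In the LPN case we have therefore produced a trajectory of $A$ of length $m=\lfloor d/2\rfloor$, up to total variation $o(1)$. All steps can be carried out to polynomially many bits in polynomial time.

\paragraph{The distinguisher.}
Run a learner for the task on $\Gamma$ and this trajectory, and put
\[
\widehat\omega_{ij}=2\sqrt{2m}\,\big(\widehat A_{*,(i,j,0)}-\widehat A_{*,(i,j,1)}\big).
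\]
Accept if the signs of $\widehat\omega$ agree with $y$ on at least $0.95m$ coordinates.

In the LPN case, $\|\widehat\omega-\omega\|^2\le m/100$ with probability $\frac23-o(1)$. The signs of $\widehat\omega$ then differ from $\omega$ in at most $m/100$ places. With high probability $y$ differs from $\omega$ in $o(m)$ places. We therefore accept with probability $\frac23-o(1)$.

In the uniform case, $\widehat\omega$ is independent of $y$ given $Y$. Given $Y$, the coordinates of $y$ are independent, and each takes its likelier value with probability $\frac12+\frac12\varphi(\rho_l)$. The average of these probabilities converges in probability to
\[
\tfrac12+\tfrac12\E\tanh\rho_1=\mathbb P\big(\mathcal N(1,1)>0\big)<0.85 .
\]
By Hoeffding's inequality we accept with probability $o(1)$. A polynomial-time learner would thus contradict the LPN assumption. \qed

\end{document}
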